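\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks
\begin{document}

\title{The variance-gamma and generalized hyperbolic ratio distributions with arbitrary location parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact distribution of the ratio of two independent generalized hyperbolic random variables with arbitrary shape, scale and location parameters and with $|\beta|<\alpha$. The density is given by an absolutely convergent series of Meijer $G$-functions, valid outside an explicit set of at most two points, and the cumulative distribution function by a series valid everywhere. This extends the formula of Gaunt and Li, which covers variance-gamma variables with zero location. In their setting we also show that the ratio need not be unimodal, contrary to what their numerical tests suggested. It is unimodal for all values of the other parameters exactly when the shape parameter of the numerator is at most $1/2$, and when the denominator is symmetric we determine when it has one, two or three modes.
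\end{abstract}

\noindent\textbf{Keywords:} Variance-gamma distribution; generalized hyperbolic distribution; ratio distribution; Meijer $G$-function; unimodality

\noindent\textbf{AMS 2020 Subject Classification:} Primary 60E05; 62E15

\section{Introduction}

Write $g_a(w)=w^{a/2}K_a(\sqrt w)$, where $K_a$ is the modified Bessel function of the second kind (see Appendix \ref{appa}). The generalized hyperbolic (GH) distribution \cite{bn} has probability density function (PDF)
\begin{equation}\label{ghpdf}
f_X(x)=M\e^{\beta(x-\mu)}g_m\big(\alpha^2\delta^2+\alpha^2(x-\mu)^2\big),\qquad
M=\frac{\gamma^{2m+1}}{\sqrt{2\pi}\,\alpha^{2m}g_{m+1/2}(\gamma^2\delta^2)},
\end{equation}
with $\gamma^2=\alpha^2-\beta^2$. Throughout, the parameters satisfy
\begin{equation}\label{range}
|\beta|<\alpha,\qquad \delta\ge0,\qquad m,\mu\in\mathbb R,\qquad m>-1/2\ \text{ if }\delta=0,
\end{equation}
and we write $X\sim\mathrm{GH}(m,\alpha,\beta,\delta,\mu)$; the customary GH index is $m+1/2$. The case $\delta=0$ is the variance-gamma distribution $\mathrm{VG}(m,\alpha,\beta,\mu)$, surveyed in \cite{fgs,kkp}. For $\delta>0$, the values $m=-1$ and $m=1/2$ give the normal inverse Gaussian and hyperbolic distributions.

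Nadarajah and Kotz \cite{nk} computed the PDF of the ratio $X/Y$ of independent symmetric VG random variables centred at the origin. Gaunt and Li \cite[Theorem 2.1]{gl} allowed both variables to be skewed, and obtained a double series of Gaussian hypergeometric functions. They kept both location parameters equal to zero, and found the cumulative distribution function (CDF) in the symmetric case only. Zero location is also assumed in later work on products of VG random variables \cite{gl2,gls} and on ratios of products of normal random variables \cite{gs}. Broda and Kan \cite{bk} give inversion integrals for general ratios. Apart from elementary cases such as the Laplace distribution (see \cite{nad}), we know of no explicit formula for the GH ratio with $\mu\neq0$ or $\delta>0$. The restriction $\mu=0$ matters because a ratio, unlike a sum, cannot be recentred afterwards. It excludes, for example, a model for log-returns with a drift term, and a skewed VG variable from which the mean has been subtracted.

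In this paper, we remove the restrictions $\mu=0$ and $\delta=0$. Theorem \ref{thm1} gives the PDF of $X/Y$ for all ten parameters in the range \eqref{range}, outside an explicit set of at most two points, and Theorem \ref{thm2} gives the CDF at every point. As in \cite{gl}, the proof integrates a series term by term. The new step is to expand both Bessel factors about one common even quadratic, after which every term is a Meijer $G$-function of the same argument. Free location parameters can produce a singularity of the PDF away from the origin (Proposition \ref{propsing}). They also allow us to treat a class of dependent pairs (Corollary \ref{cordep}).

We also answer a question left open in \cite[Remark 2.11]{gl}, where numerical tests suggested that the zero-location VG ratio distribution is always unimodal. Theorem \ref{thm3} shows that this holds if the numerator has shape parameter $m\le1/2$, and fails for every $m>1/2$ once the numerator is sufficiently skewed. For a symmetric denominator there are at most three modes, and three can occur exactly when $1/2<m<7/2$. That ratios of non-central normal variables can be bimodal has long been known \cite{mars}.

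\section{The generalized hyperbolic ratio distribution}

Let $X\sim\mathrm{GH}(m,\alpha_1,\beta_1,\delta_1,\mu_1)$ and $Y\sim\mathrm{GH}(n,\alpha_2,\beta_2,\delta_2,\mu_2)$ be independent, with normalising constants $M_1$ and $M_2$, and let $Z=X/Y$. We use the version of the PDF given by
\begin{equation}\label{def}
f_Z(z)=\int_{-\infty}^\infty|y|f_X(zy)f_Y(y)\dd y\in(0,\infty].
\end{equation}
Put $\gamma_l^2=\alpha_l^2-\beta_l^2$ and $\chi_l=\delta_l^2+\mu_l^2$ for $l=1,2$, and $C=M_1M_2\e^{-\beta_1\mu_1-\beta_2\mu_2}$.

\subsection{Probability density function}

Given $z\in\mathbb R$, choose any $A,D>0$ such that
\begin{equation}\label{AD}
A\ge\max\{\alpha_1^2z^2,\alpha_2^2\},\qquad D\ge\max\{\alpha_1^2\chi_1,\alpha_2^2\chi_2\}.
\end{equation}
Set $p=\beta_1z+\beta_2$ and
\begin{align*}
P_1(y)&=(A-\alpha_1^2z^2)y^2+2\alpha_1^2\mu_1zy+D-\alpha_1^2\chi_1,\\
P_2(y)&=(A-\alpha_2^2)y^2+2\alpha_2^2\mu_2y+D-\alpha_2^2\chi_2.
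\end{align*}
With $[y^{2k}]$ denoting the coefficient of $y^{2k}$, define
\begin{align}
c_{ijk}(z)&=\frac{k!}{2^{i+j}\,i!\,j!}\,[y^{2k}]\big\{\e^{py}P_1(y)^iP_2(y)^j\big\},\label{coef}\\
H_k(a,b;D)&=\frac{\sqrt\pi}{2}\,G_{2,4}^{4,0}\bigg(D\,\bigg|\,{k+\frac{a+b+2}{2},\ k+\frac{a+b+3}{2}\atop 0,\ k+a+1,\ k+b+1,\ k+a+b+1}\bigg).\label{Hdef}
\end{align}
Finally, let
\[
\mathcal E=\begin{cases}
\{0\},&\text{if }\delta_1=\mu_1=0\text{ and }m\le0,\\
\{\pm\mu_1/\mu_2\},&\text{if }\delta_1=\delta_2=0,\ \mu_1\mu_2\ne0\text{ and }m+n\le-1/2,\\
\emptyset,&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm1}
Suppose that the parameters of $X$ and $Y$ satisfy \eqref{range}. Then, for $z\in\mathbb R\setminus\mathcal E$ and $A,D>0$ satisfying \eqref{AD},
\begin{equation}\label{main}
f_Z(z)=C\sum_{i,j,k=0}^\infty\frac{c_{ijk}(z)}{A^{k+1}}\,H_k(m-i,n-j;D),
\end{equation}
and the series converges absolutely. If $\delta_1,\delta_2>0$ and $z\ne0$, there is $\rho>1$ such that the absolute values of the terms with $i+j+k\ge N$ have sum $O(\rho^{-N})$ as $N\to\infty$.
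\end{theorem}

\begin{remark}
The coefficients are elementary. If $u_s$ and $v_s$ are the coefficients of $y^s$ in $P_1$ and $P_2$, then
\[
c_{ijk}(z)=\frac{k!}{2^{i+j}}\sum\frac{p^r}{r!}\prod_{s=0}^2\frac{u_s^{i_s}v_s^{j_s}}{i_s!\,j_s!},
\]
where the finite sum is over non-negative integers with $i_0+i_1+i_2=i$, $j_0+j_1+j_2=j$ and $r+i_1+j_1+2i_2+2j_2=2k$. For fixed $A$ and $D$, the coefficient $c_{ijk}$ is a polynomial in $z$ and the $G$-functions do not depend on $z$.

Taking $\delta_1=\delta_2=0$ gives the VG ratio distribution with arbitrary locations $\mu_1,\mu_2$. When $\delta_1\delta_2=0$, we prove absolute convergence but claim no rate.
\end{remark}

\begin{proof}
Let $w=w(y)=Ay^2+D$. The polynomials were chosen so that
\[
w-P_1(y)=\alpha_1^2\big(\delta_1^2+(zy-\mu_1)^2\big),\qquad w-P_2(y)=\alpha_2^2\big(\delta_2^2+(y-\mu_2)^2\big).
\]
Hence, by \eqref{ghpdf} and \eqref{def},
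\begin{equation}\label{start}
f_Z(z)=C\int_{-\infty}^\infty|y|\,\e^{py}g_m(w-P_1(y))\,g_n(w-P_2(y))\dd y.
\end{equation}
Expanding both Bessel factors by \eqref{lommel} turns the integrand into
\begin{equation}\label{expand}
|y|\sum_{i,j,q=0}^\infty\frac{[y^q]\{\e^{py}P_1(y)^iP_2(y)^j\}}{2^{i+j}\,i!\,j!}\,y^q\,g_{m-i}(w)g_{n-j}(w).
\end{equation}
We now justify this expansion and its termwise integration.

Let $p^*$, $P_1^*$, $P_2^*$ be obtained from $p$, $P_1$, $P_2$ by replacing $z,\beta_l,\mu_l$ with their absolute values. By \eqref{AD}, the coefficients of $P_l^*$ are the absolute values of those of $P_l$, and $|p|\le p^*$. For $y\ge0$, the functions $w_l^*=w-P_l^*$ are
\[
w_1^*(y)=\alpha_1^2\big(\delta_1^2+(|z|y-|\mu_1|)^2\big),\qquad w_2^*(y)=\alpha_2^2\big(\delta_2^2+(y-|\mu_2|)^2\big),
\]
so that $0\le P_l^*\le w$. By \eqref{lommel} and Tonelli's theorem, the integrals over $\mathbb R$ of the absolute values of the terms in \eqref{expand} sum to at most $2J(z)$, where
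\begin{equation}\label{J}
J(z)=\int_0^\infty y\,\e^{p^*y}g_m(w_1^*(y))\,g_n(w_2^*(y))\dd y.
\end{equation}

We check, using \eqref{asym}, that $J(z)<\infty$ for $z\notin\mathcal E$. The integrand decays exponentially, because $p^*<\alpha_1|z|+\alpha_2$. If $z=0$, the factor $g_m(w_1^*)$ is a constant, which is finite unless $\delta_1=\mu_1=0$ and $m\le0$. Apart from this case, the two Bessel factors can be singular only at $y=|\mu_1/z|$ (if $\delta_1=0$ and $z\ne0$) and at $y=|\mu_2|$ (if $\delta_2=0$), respectively. Near its singular point $y_0$, each factor is $O(|y-y_0|^{-1+\epsilon})$ for some $\epsilon>0$, since its order exceeds $-1/2$. So only a common singular point needs attention.

If the common point is $y_0=0$, the factor $y$ makes the integrand integrable. If $y_0>0$, then $\mu_1\mu_2\ne0$ and $|z|=|\mu_1/\mu_2|$. When $m\ge0$ or $n\ge0$, one singularity is at most logarithmic and the product is integrable. When $m,n<0$, the product has exact order $|y-y_0|^{2m+2n}$, which is integrable if and only if $m+n>-1/2$. Thus $J(z)<\infty$ for $z\notin\mathcal E$.

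Consequently \eqref{expand} converges absolutely for almost every $y$ and may be integrated term by term. The terms with $q$ odd integrate to zero, since $w$ is even. For $q=2k$, the substitution $w=Ay^2+D$ and \eqref{Hint} give
\[
\int_{-\infty}^\infty|y|\,y^{2k}g_a(w)g_b(w)\dd y=\frac1{A^{k+1}}\int_D^\infty(w-D)^kg_a(w)g_b(w)\dd w=\frac{k!}{A^{k+1}}H_k(a,b;D).
\]
This proves \eqref{main}, together with the bound
\begin{equation}\label{major}
\sum_{i,j,k=0}^\infty\frac{|c_{ijk}(z)|}{A^{k+1}}\,H_k(m-i,n-j;D)\le2J(z).
\end{equation}

Finally, suppose that $\delta_1,\delta_2>0$ and $z\ne0$. Then $w\le Bw_l^*$ on $[0,\infty)$ for $l=1,2$ and some constant $B$. For $\rho>1$, multiply the $(i,j,k)$ term of \eqref{major} by $\rho^{i+j+2k}$. In the majorising series this replaces $p^*$ by $\rho p^*$, and $P_l^*(y)$ by $\rho P_l^*(\rho y)\le\rho^3P_l^*(y)$. We have
\[
w-\rho^3P_l^*\ge w_l^*-(\rho^3-1)w\ge\tau^2w_l^*,\qquad \tau^2:=1-B(\rho^3-1).
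\]
Choose $\rho$ so close to $1$ that $\tau>0$ and $\rho p^*<\tau(\alpha_1|z|+\alpha_2)$. As $g_a$ is decreasing, the weighted sum is at most $2\int_0^\infty y\e^{\rho p^*y}g_m(\tau^2w_1^*)g_n(\tau^2w_2^*)\dd y$, which is finite. The last assertion follows.
\end{proof}

We next show how the formula of Gaunt and Li is recovered. It appears as a single series; expanding $(\beta_1z+\beta_2)^{2r}$ binomially gives the form (2.11) of their Theorem 2.1.

\begin{corollary}
If $\delta_1=\delta_2=\mu_1=\mu_2=0$, then, for $z\ne0$,
\begin{align}
f_Z(z)&=\frac{\gamma_1^{2m+1}\gamma_2^{2n+1}z^{-2}}{\pi\alpha_1^{2m+2}\alpha_2^{2n}\Gamma(m+\frac12)\Gamma(n+\frac12)}\sum_{r=0}^\infty\frac{r!\,\Gamma(m+1+r)\Gamma(n+1+r)\Gamma(m+n+1+r)}{(2r)!\,\Gamma(m+n+2+2r)}\nonumber\\
&\quad\times\bigg(\frac{2(\beta_1z+\beta_2)}{\alpha_1z}\bigg)^{2r}{}_2F_1\bigg(1+r,m+1+r;m+n+2+2r;1-\frac{\alpha_2^2}{\alpha_1^2z^2}\bigg).\label{single}
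\end{align}
\end{corollary}

\begin{proof}
In this case the proof of \eqref{main} also works with $D=0$, provided that we omit the vanishing terms with $k<i+j$ and read $H_k$ as the integral \eqref{Hint}. If $\alpha_1|z|\ge\alpha_2$, take $A=\alpha_1^2z^2$. Then $P_1=0$ and $P_2=(A-\alpha_2^2)y^2$, so only $i=0$ contributes. By \eqref{mellin}, the term with $k=j+r$ is
\[
\frac{2^{m+n}(2p)^{2r}\Gamma(n+1+r)\Gamma(m+n+1+r)}{(2r)!\,A^{r+1}}\cdot\frac{(r+j)!\,\Gamma(m+1+r+j)}{j!\,\Gamma(m+n+2+2r+j)}\Big(1-\frac{\alpha_2^2}{A}\Big)^j.
\]
Summing over $j$ and using $g_a(0)=2^{a-1}\Gamma(a)$ in $M_1M_2$ gives \eqref{single}. If $\alpha_1|z|<\alpha_2$, take $A=\alpha_2^2$. The same calculation produces ${}_2F_1(1+r,n+1+r;m+n+2+2r;1-\alpha_1^2z^2/\alpha_2^2)$, and \eqref{pfaff} converts the series termwise into \eqref{single}.
\end{proof}

When $m+n$ is not an integer, every $G$-function in \eqref{main} reduces to a finite sum of products of Bessel functions evaluated at $\sqrt D$. The case $k=0$ below is a classical integral of Lommel's type; see \cite[Section 5.11]{watson}.

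\begin{proposition}
Suppose that $a+b\notin\mathbb Z$ and $D>0$. Then
\begin{equation}\label{finite}
H_k(a,b;D)=\sum_{r=0}^{k+1}\binom{k+1}{r}\frac{a+b+2r}{(a+b+r)_{k+2}}(-D)^{k+1-r}g_{a+r}(D)g_{b+r}(D).
\end{equation}
\end{proposition}

\begin{proof}
Put $\nu=a+b$ and $H_{-1}(a,b;D)=g_a(D)g_b(D)$. By \eqref{rec},
\[
(\nu+1)g_ag_b=-\frac{\mathrm d}{\mathrm dw}\big(g_{a+1}g_{b+1}-wg_ag_b\big).
\]
Multiply by $(w-D)^k/k!$, integrate by parts over $(D,\infty)$ and write $w=D+(w-D)$. By \eqref{Hint}, this gives, for $k\ge0$,
\[
(\nu+k+1)H_k(a,b;D)=H_{k-1}(a+1,b+1;D)-DH_{k-1}(a,b;D).
\]
Formula \eqref{finite} holds for $k=-1$. It follows for all $k$ by induction, using
\[
\binom k{r-1}(\nu+r)+\binom kr(\nu+r+k+1)=\binom{k+1}r(\nu+k+1).\qedhere
\]
\end{proof}

\subsection{Cumulative distribution function}

The next theorem needs no symmetry assumption and has no exceptional points. The integrals in it are integrals of polynomials.

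\begin{theorem}\label{thm2}
Suppose that the parameters of $X$ and $Y$ satisfy \eqref{range}. Let $z\in\mathbb R$, and fix $A,D>0$ satisfying \eqref{AD}. Then
\begin{equation}\label{cdf}
\mathbb P(Z\le z)=\frac{1-\sigma_1\sigma_2}{2}+C\sum_{i,j,k=0}^\infty\frac{H_k(m-i,n-j;D)}{A^{k+1}}\int_0^zc_{ijk}(t)\dd t,
\end{equation}
where
\begin{equation}\label{sigma}
\sigma_1=M_1\e^{-\beta_1\mu_1}\sum_{k=0}^\infty k!\Big(\frac2{\alpha_1^2}\Big)^{k+1}\sum_{i=0}^{2k+1}\frac{(\alpha_1^2\mu_1)^i\beta_1^{2k+1-i}}{i!\,(2k+1-i)!}\,g_{m+k+1-i}(\alpha_1^2\chi_1),
\end{equation}
with only $i=0$ retained if $\mu_1=0$, and $\sigma_2$ is the same expression in the parameters of $Y$. All these series converge absolutely.
\end{theorem}

\begin{remark}
The proof shows that $\sigma_1=1-2\mathbb P(X\le0)$. When $\delta_1=0$, it can therefore also be computed from the formulas of \cite{gcdf,gs2} for the CDF of a single VG random variable.
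\end{remark}

\begin{proof}
Condition \eqref{AD} remains true when $z$ is replaced by any $t$ with $|t|\le|z|$. Let $X^*$ and $Y^*$ be independent GH random variables obtained by replacing $\beta_l,\mu_l$ with $|\beta_l|,|\mu_l|$. Comparing \eqref{J} with \eqref{start} shows that $J(t)$ is at most a constant multiple of $f_{X^*/Y^*}(|t|)$, so $J$ is integrable. By \eqref{major} and Fubini's theorem, we may integrate \eqref{main} termwise from $0$ to $z$. This gives the series in \eqref{cdf}.

By independence, $\mathbb P(Z\le0)=(1-\mathbb E[\operatorname{sgn}X]\,\mathbb E[\operatorname{sgn}Y])/2$, so it remains to show that $\mathbb E[\operatorname{sgn}X]=\sigma_1$. By \eqref{lommel}, for almost every $x$,
\[
f_X(x)=M_1\e^{-\beta_1\mu_1}\sum_{i,r=0}^\infty\frac{(\alpha_1^2\mu_1)^i\beta_1^r}{i!\,r!}\,x^{i+r}g_{m-i}\big(\alpha_1^2(x^2+\chi_1)\big).
\]
The absolute values of the terms sum to a constant multiple of $f_{X^*}(|x|)$, so we may multiply by $\operatorname{sgn}x$ and integrate termwise. Only the terms with $i+r=2k+1$ survive. For these, \eqref{grep} gives
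\[
\int_{-\infty}^\infty|x|^{2k+1}g_a\big(\alpha_1^2(x^2+\chi_1)\big)\dd x=k!\Big(\frac2{\alpha_1^2}\Big)^{k+1}g_{a+k+1}(\alpha_1^2\chi_1),
\]
and \eqref{sigma} follows.
\end{proof}

\subsection{Singularities, tails and modes}

With zero locations, the PDF can be infinite only at the origin. In general, the singularities of $f_X$ and $f_Y$ can combine to produce one elsewhere.

\begin{proposition}\label{propsing}
Suppose that the parameters of $X$ and $Y$ satisfy \eqref{range}.

\smallskip\noindent 1. We have $f_Z(z)=\infty$ in exactly two cases: $z=0$ when $\delta_1=\mu_1=0$ and $m\le0$; and $z=\mu_1/\mu_2$ when $\delta_1=\delta_2=0$, $\mu_1\mu_2\ne0$ and $m+n\le-1/2$. In both cases $f_Z(t)\to\infty$ as $t\to z$.

\smallskip\noindent 2. If $\chi_2>0$ or $n>0$, then $f_Z(z)\sim f_Y(0)\,\mathbb E[|X|]\,z^{-2}$ as $|z|\to\infty$.
\end{proposition}

\begin{proof}
For part 1, apply to \eqref{start} the local analysis used for \eqref{J}. The singular points are now $\mu_1/z$ and $\mu_2$, so they coincide away from the origin only if $z=\mu_1/\mu_2$. If $m+n\le-1/2$, then $m,n<0$ and the integral diverges there. The limit follows from Fatou's lemma.

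For part 2, write $z^2f_Z(z)=\int_{\mathbb R}|x|f_X(x)f_Y(x/z)\dd x$. The function $f_Y$ is finite and continuous on some interval $[-\epsilon,\epsilon]$. The integral over $|x|\le\epsilon|z|$ tends to $f_Y(0)\mathbb E[|X|]$ by dominated convergence. The rest is at most $|z|\sup_{|x|>\epsilon|z|}|x|f_X(x)$, which tends to zero.
\end{proof}

We now return to the setting of \cite{gl}. A mode is a point of local maximum of $f_Z$. Let $\theta_m=1$ for $m\le3/2$, and $\theta_m=(2m-2)^{-1/2}$ for $m>3/2$.

\begin{theorem}\label{thm3}
Let $X\sim\mathrm{VG}(m,\alpha_1,\beta_1,0)$ and $Y\sim\mathrm{VG}(n,\alpha_2,\beta_2,0)$ be independent, and put $\theta=|\beta_1|/\alpha_1\in[0,1)$.

\smallskip\noindent 1. If $m\le1/2$, then $Z$ has exactly one mode, at the origin.

\smallskip\noindent 2. If $m>1/2$, then, for any fixed $n,\alpha_2,\beta_2$, the ratio $Z$ has at least two modes for all $\theta$ sufficiently close to $1$.

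\smallskip\noindent 3. Suppose that $\beta_2=0$ and $1/2<m<7/2$. There is $\theta_*=\theta_*(m,n)\in(0,\theta_m)$ such that $Z$ has exactly one mode if $\theta\le\theta_*$, exactly three if $\theta_*<\theta<\theta_m$, and exactly two if $\theta\ge\theta_m$.

\smallskip\noindent 4. Suppose that $\beta_2=0$ and $m\ge7/2$. Then $Z$ has exactly one mode if $\theta\le\theta_m$, and exactly two if $\theta>\theta_m$.
\end{theorem}

\begin{remark}
For an elementary example, take $m=3/2$, $n=1/2$, $\alpha_1=\alpha_2=1$, $\beta_1=9/10$ and $\beta_2=0$. Then
\[
\frac{f_Z(z)}{f_Z(0)}=\frac12\sum_{a\in\{1/10,\,19/10\}}\bigg(\frac1{(1+a|z|)^2}+\frac{2|z|}{(1+a|z|)^3}\bigg).
\]
This is $1-0.57z^2+O(|z|^3)$ near the origin and exceeds $1.26$ at $z=\pm1$, which exhibits the three modes. For $m>1/2$ and $\beta_2\ne0$, we do not determine the exact number of modes.
\end{remark}

\begin{proof}
For $x>0$, put $\kappa_a(x)=g_a(x^2)$ and
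\[
R_a(x)=-\frac{\kappa_a'(x)}{\kappa_a(x)}=\frac{xg_{a-1}(x^2)}{g_a(x^2)}=\frac{K_{a-1}(x)}{K_a(x)}.
\]
Multiplying $X$ or $Y$ by a non-zero constant does not change the number of modes of $Z$. In particular, we may assume that $\beta_1\ge0$.

\smallskip\noindent\emph{Part 1.} If $m\le1/2$, then $|m-1|\ge|m|$, so $R_m\ge1$. Hence $(\log f_X)'(x)=\beta_1-\alpha_1\operatorname{sgn}(x)R_m(\alpha_1|x|)$ has the sign of $-x$. By \eqref{def}, $f_Z$ is strictly increasing on $(-\infty,0]$ and strictly decreasing on $[0,\infty)$.

\smallskip\noindent\emph{Part 2.} Scale $X$ so that $\alpha_1-\beta_1=1$. Then $X$ is distributed as $G-\frac{1-\theta}{1+\theta}G'$, where $G$ and $G'$ are independent gamma variables with shape $m+1/2$ and unit scale \cite[Section 4.1]{kkp}. Since $m>1/2$, the density $f_G$ is bounded and continuous on $\mathbb R$, with $f_G(0)=0$. Therefore $f_X(x)=\mathbb E[f_G(x+\frac{1-\theta}{1+\theta}G')]$ converges boundedly to $f_G(x)$ as $\theta\to1$, and
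\[
f_Z(z)\to\int_{-\infty}^\infty|y|f_G(zy)f_Y(y)\dd y.
\]
The limit is zero at $z=0$ and positive at $z=\pm1$. So $f_Z(0)<\min\{f_Z(-1),f_Z(1)\}$ for $\theta$ near $1$. By dominated convergence, $f_Z$ is continuous and vanishes at $\pm\infty$. It therefore has a mode on each side of the origin.

\smallskip\noindent\emph{Parts 3 and 4.} Take $\alpha_1=\alpha_2=1$ and $\beta_1=\theta$. Then $f_Z$ is even and, for $z>0$,
\begin{equation}\label{fh}
f_Z(z)=2C\int_0^\infty yh(zy)\kappa_n(y)\dd y,\qquad f_Z'(z)=2C\int_0^\infty y^2h'(zy)\kappa_n(y)\dd y,
\end{equation}
where $h(x)=\cosh(\theta x)\kappa_m(x)$. The derivative $h'$ is bounded because $m>1/2$. We have $h'=hu$, where $u=T-R_m$ and $T(x)=\theta\tanh(\theta x)$. If $\theta=0$, then $h'<0$ and there is one mode. We assume that $\theta>0$ in Steps 1--3.

\smallskip\noindent\emph{Step 1: $h'$ has at most two zeros in $(0,\infty)$.} By \eqref{rec}, $R_m'=R_m^2+(2m-1)R_m/x-1$. Also $T'=\theta^2-T^2$. Put $\Lambda(x)=x^{1-2m}\kappa_m(x)/\cosh(\theta x)$, so that $\Lambda'/\Lambda=-T-R_m-(2m-1)/x$. Then
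\begin{equation}\label{riccati}
(\Lambda u)'(x)=\theta^2\Lambda(x)\big\{1+\theta^{-2}-\phi(\theta x)\big\},\qquad \phi(t)=2\tanh^2t+(2m-1)\frac{\tanh t}t.
\end{equation}
Differentiation gives
\[
\phi'(t)=\frac{\tanh t}{\cosh^2t}\big\{4-(2m-1)\psi(t)\big\},\qquad\psi(t)=\frac{\sinh2t-2t}{2t^3}\cdot\frac t{\tanh t}.
\]
Both factors of $\psi$ are positive and strictly increasing, and $\psi$ increases from $2/3$ to $\infty$. Hence $\phi$ is strictly decreasing if $m\ge7/2$, and otherwise increases and then decreases. In either case $(\Lambda u)'$ has at most two zeros. Since $\Lambda u\to0$ at infinity, Rolle's theorem shows that $u$ has at most two zeros.

If $\phi<1+\theta^{-2}$ on $(0,\infty)$, then $\Lambda u$ increases strictly to zero, so $h'<0$ and $f_Z'<0$ on $(0,\infty)$. This happens for all small $\theta$, because $\phi$ is bounded. It also happens when $m\ge7/2$ and $\theta\le\theta_m$, because then $\phi(t)<\phi(0+)=2m-1\le1+\theta^{-2}$.

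\smallskip\noindent\emph{Step 2: $f_Z'$ has at most two zeros in $(0,\infty)$.} We use Descartes' rule for Laplace transforms \cite[Part V, Problem 80]{ps}. Suppose that $\omega$ is continuous on $(0,\infty)$, is not identically zero and has at most $N$ sign changes, and that $\int_0^\infty\e^{-sv}\omega(v)\dd v$ converges absolutely for all $s>0$. Then this transform has at most $N$ positive zeros.

Substituting $x=zy$ in \eqref{fh} and using \eqref{grep}, we obtain
\[
f_Z'(z)=2^nCz^{-2n-3}\int_0^\infty\e^{-v/z^2}v^{n-1}L(v)\dd v,\qquad L(v)=\int_0^\infty\e^{-x^2/(4v)}x^2h'(x)\dd x.
\]
The integrals converge absolutely, since $\int_0^\infty\e^{-x^2/(4v)}x^2|h'(x)|\dd x=O(v^{3/2})$. The rule, applied in the variable $x^2$, shows that $L$ has at most two zeros. A second application gives the claim.

As $f_Z$ is positive and vanishes at infinity, $f_Z'(z)<0$ for large $z$. If $f_Z'>0$ just to the right of the origin, it therefore changes sign exactly once in $(0,\infty)$, and $Z$ has two modes. If $f_Z'<0$ there, then either $f_Z'\le0$ on $(0,\infty)$ and $Z$ has one mode, or $f_Z'$ changes sign twice and $Z$ has three modes.

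\smallskip\noindent\emph{Step 3: the sign of $f_Z'$ near the origin.} As $x\downarrow0$, we have $T(x)/x\to\theta^2$, while $R_m(x)/x$ tends to $1/(2m-2)$ if $m>1$ and to $\infty$ if $m\le1$. So $u(x)/x$ has a negative limit (possibly $-\infty$) if $\theta<\theta_m$, and a positive limit if $\theta>\theta_m$. If $\theta=\theta_m$ and $3/2<m<7/2$, then \eqref{rec} gives
\[
\frac{u(x)}{R_m(x)T(x)}=\frac1{R_m(x)}-\frac1{T(x)}=x\bigg\{\frac{g_{m-2}(x^2)}{g_{m-1}(x^2)}-\frac13+O(x^2)\bigg\}.
\]
The ratio in braces tends to $\infty$ if $m\le2$, and to $1/(2m-4)>1/3$ if $2<m<7/2$.

In all these cases, $\varepsilon h'(x)\ge cx^3$ on some interval $(0,x_0)$, where $c>0$, and $\varepsilon=-1$ if $\theta<\theta_m$ and $\varepsilon=1$ otherwise. For small $z$, the range $y<x_0/z$ in \eqref{fh} contributes at least a positive multiple of $z^3$ to $\varepsilon f_Z'(z)$. The remaining range contributes $O(\e^{-x_0/(2z)})$. Thus $f_Z'(z)$ has sign $\varepsilon$ for small $z>0$.

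\smallskip\noindent\emph{Step 4: monotonicity in $\theta$.} Let $\Theta$ be the set of $\theta\in[0,1)$ for which $f_Z'\le0$ on $(0,\infty)$. Differentiating $f_Z(z)=2Cz^{-2}\int_0^\infty xh(x)\kappa_n(x/z)\dd x$ gives
\[
f_Z'(z)=2Cz^{-3}\int_0^\infty\cosh(\theta x)\,\omega_z(x)\dd x,\qquad\omega_z(x)=x\kappa_m(x)\kappa_n(x/z)\{Q(x/z)-2\},
\]
where $Q(y)=yR_n(y)=g_{n+1}(y^2)/g_n(y^2)-2n$. By \eqref{rec} and the Cauchy--Schwarz inequality in \eqref{grep},
\[
\Big(\frac{g_{n+1}}{g_n}\Big)'=\frac{g_{n+1}g_{n-1}-g_n^2}{2g_n^2}>0.
\]
So $Q$ increases strictly from $\max\{0,-2n\}<1$ to $\infty$, and $\omega_z$ changes sign once, from negative to positive, at some point $x_1$. For $0\le\theta'<\theta$, the ratio $\cosh(\theta'x)/\cosh(\theta x)$ is decreasing in $x$. Hence
\[
\int_0^\infty\cosh(\theta'x)\,\omega_z(x)\dd x\le\frac{\cosh(\theta'x_1)}{\cosh(\theta x_1)}\int_0^\infty\cosh(\theta x)\,\omega_z(x)\dd x,
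\]
and so $\theta\in\Theta$ implies $\theta'\in\Theta$. The set $\Theta$ is closed in $[0,1)$, by continuity of these integrals in $\theta$. It contains all small $\theta$ by Step 1, and no $\theta$ near $1$ by part 2. Therefore $\Theta=[0,\theta_*]$ for some $\theta_*\in(0,1)$.

If $m\le3/2$, then $\theta_*<1=\theta_m$. If $3/2<m<7/2$, then $\theta_m\notin\Theta$ by Step 3, so again $\theta_*<\theta_m$. If $m\ge7/2$, then Steps 1 and 3 give $\theta_*=\theta_m$. The numbers of modes stated in parts 3 and 4 now follow from Steps 2 and 3.
\end{proof}

\subsection{Dependent numerator and denominator}

Let $U=a_{11}X+a_{12}Y+\nu_1$ and $V=a_{21}X+a_{22}Y+\nu_2$, where $X$ and $Y$ are independent GH random variables and $\Delta=a_{11}a_{22}-a_{12}a_{21}\ne0$. Such pairs are affine GH models in the sense of \cite{shs}; they differ from the bivariate GH distribution with a common mixing variable. Because the locations in Theorem \ref{thm1} are free, it also gives the PDF of $U/V$.

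\begin{corollary}\label{cordep}
Let $f_Z$ be the PDF of Theorem \ref{thm1}, with $\mu_1$ and $\mu_2$ replaced by $\mu_1+(a_{22}\nu_1-a_{12}\nu_2)/\Delta$ and $\mu_2+(a_{11}\nu_2-a_{21}\nu_1)/\Delta$. Then, for $a_{21}t\ne a_{11}$,
\[
f_{U/V}(t)=\frac{|\Delta|}{(a_{11}-a_{21}t)^2}\,f_Z\Big(\frac{a_{22}t-a_{12}}{a_{11}-a_{21}t}\Big).
\]
\end{corollary}

\begin{proof}
The stated change of locations absorbs $\nu_1$ and $\nu_2$, after which $U/V=(a_{11}Z+a_{12})/(a_{21}Z+a_{22})$. Now change variables.
\end{proof}

\appendix
\section{Special functions}\label{appa}

Here we collect the properties of special functions used above. Those stated without proof are in \cite{gr,olver,watson}.

The \emph{modified Bessel function of the second kind}, $K_a(x)=\int_0^\infty\e^{-x\cosh t}\cosh(at)\dd t$ for $x>0$, is even in $a$ and increasing in $|a|$. For $a\in\mathbb R$ and $w>0$,
\begin{equation}\label{grep}
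g_a(w)=w^{a/2}K_a(\sqrt w)=2^{a-1}\int_0^\infty t^{a-1}\e^{-t-w/(4t)}\dd t.
\end{equation}
We use this integral also at $w=0$, so $g_a(0)=2^{a-1}\Gamma(a)$ for $a>0$ and $g_a(0)=\infty$ for $a\le0$. The recurrence relations take the form
\begin{equation}\label{rec}
g_a'(w)=-\tfrac12g_{a-1}(w),\qquad g_{a+1}(w)=2ag_a(w)+wg_{a-1}(w).
\end{equation}
For some constants $k_a>0$,
\begin{equation}\label{asym}
g_a(x^2)\sim\sqrt{\frac\pi2}\,x^{a-1/2}\e^{-x}\quad(x\to\infty),\qquad
g_a(x^2)\sim\begin{cases}k_a,&a>0,\\-\log x,&a=0,\\k_ax^{2a},&a<0\end{cases}\quad(x\downarrow0).
\end{equation}
Expanding $\e^{u/(4t)}$ in \eqref{grep} gives Lommel's expansion (compare \cite[Section 5.22]{watson}):
\begin{equation}\label{lommel}
g_a(w-u)=\sum_{i=0}^\infty\frac{u^i}{2^i\,i!}\,g_{a-i}(w),\qquad w>0.
\end{equation}
By Tonelli's theorem, this is an identity in $(0,\infty]$ for $0\le u\le w$. It therefore holds, with absolute convergence, whenever $|u|\le w$ and $g_a(w-|u|)<\infty$.

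The \emph{Gaussian hypergeometric function} ${}_2F_1(a,b;c;x)$ is the analytic continuation of the series $\sum_{j\ge0}\frac{(a)_j(b)_j}{(c)_j}\frac{x^j}{j!}$, where $(a)_j=a(a+1)\cdots(a+j-1)$. For $x<1$, it satisfies Pfaff's transformation
\begin{equation}\label{pfaff}
{}_2F_1(a,b;c;x)=(1-x)^{-a}\,{}_2F_1\Big(a,c-b;c;\frac x{x-1}\Big).
\end{equation}

The \emph{Meijer $G$-function} in \eqref{Hdef} is given, for $x>0$ and $c>\max_j(-b_j)$, by
\[
G_{2,4}^{4,0}\bigg(x\,\bigg|\,{a_1,a_2\atop b_1,b_2,b_3,b_4}\bigg)=\frac1{2\pi\mathrm i}\int_{c-\mathrm i\infty}^{c+\mathrm i\infty}\frac{\prod_{j=1}^4\Gamma(b_j+s)}{\Gamma(a_1+s)\Gamma(a_2+s)}\,x^{-s}\dd s.
\]
For $a,b\in\mathbb R$, $D>0$ and $k=0,1,2,\ldots$, we have
\begin{equation}\label{Hint}
H_k(a,b;D)=\frac1{k!}\int_D^\infty(w-D)^kg_a(w)g_b(w)\dd w.
\end{equation}
To prove this, we start from equation 6.576.4 of \cite{gr} with equal arguments, and apply the duplication formula. For $\operatorname{Re}s>\max\{0,-a,-b,-a-b\}$,
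\begin{align}
\mathcal M(s):=\int_0^\infty w^{s-1}g_a(w)g_b(w)\dd w&=2^{2s+a+b-2}\,\frac{\Gamma(s)\Gamma(s+a)\Gamma(s+b)\Gamma(s+a+b)}{\Gamma(2s+a+b)}\label{mellin}\\
&=\frac{\sqrt\pi}2\,\frac{\Gamma(s)\Gamma(s+a)\Gamma(s+b)\Gamma(s+a+b)}{\Gamma(s+\frac{a+b}2)\Gamma(s+\frac{a+b+1}2)}.\nonumber
\end{align}
By Fubini's theorem and the beta integral, the right-hand side of \eqref{Hint}, as a function of $D$, has Mellin transform
\[
\frac{\Gamma(s)}{\Gamma(s+k+1)}\,\mathcal M(s+k+1)
\]
for large $\operatorname{Re}s$. The factor $\Gamma(s+k+1)$ cancels, leaving $\sqrt\pi/2$ times the gamma quotient that defines the $G$-function in \eqref{Hdef}. This quotient decays exponentially on vertical lines, so Mellin inversion yields \eqref{Hint}.

\end{document}
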